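\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}

\begin{document}
\title{An elementary proof of the LMI criterion for homogeneous invariant ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Polyakov, Zheng, Ping and Boutat characterized, by a linear matrix inequality (LMI), the invariance of the ellipsoid associated with a generalized homogeneous controller for a perturbed linear plant. Their proof relies on the S-procedure with two constraints. This paper gives a short self-contained proof of the criterion, with a misprint in the LMI corrected. The S-procedure is replaced by the fact that an affine function which is nonpositive at both ends of a segment is nonpositive on it. As in the original statement, the dilation is strictly monotone and the disturbance matrix is nonzero. The assumptions on the state dimension and on the homogeneity of the perturbed system are not needed.
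\end{abstract}

\begin{IEEEkeywords}
Invariant ellipsoid, Homogeneous control, LMI
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A persistent disturbance usually prevents a feedback from bringing the state of a plant to zero. A realistic goal is then to keep the state in a small set. Ellipsoids have served as such sets since the early work on estimation under bounded uncertainty \cite{Schweppe,Bertsekas}. For a linear closed loop, the invariance of an ellipsoid is equivalent to a Linear Matrix Inequality (LMI) with one scalar parameter \cite{Abedor,Nazin}. This equivalence is the basis of the invariant ellipsoid method \cite{Khlebnikov}.

Generalized homogeneous controllers \cite{Polyakov,Zimenko} are nonlinear feedbacks built from a group of dilations, and they can stabilize a linear plant in finite time. Wang, Polyakov, Zheng, Ping and Boutat \cite[Theorem 5.1]{Wang} extended the LMI criterion to these controllers.\footnote{All numbered references to \cite{Wang}, and all comments on it, concern the arXiv version.} They assume that the state dimension is at least three and that the closed loop is homogeneous jointly in the state and the disturbance.

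The difficult part of such criteria is necessity, where the scalar parameter has to be found. In \cite{Wang} it comes from Polyak's S-procedure with two constraints \cite{Polyak}, which rests on a convexity theorem for the joint range of three quadratic forms. The S-procedure plays the same role for linear systems \cite{Abedor,Nazin} and in a later paper on consensus \cite{Consensus}. One can shorten this route by merging the two constraints and quoting Yakubovich's S-lemma. The work then passes to that lemma, whose usual proof combines Dines' convexity theorem with a separation argument (see \cite{Polik}).

The contribution of this paper is a proof of the whole criterion that quotes no theorem on quadratic forms or invariant sets. On the boundary of the ellipsoid the homogeneous controller is linear. Testing boundary states against disturbances of maximal size therefore shows that one quadratic form is nonpositive on the null cone of another. The parameter is a supremum of their ratio, and this is checked along a single chord of the cone. The two assumptions of \cite{Wang} mentioned above are never used.

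The ingredients have classical sources. The boundary test is a case of Nagumo's theorem \cite{Nagumo}, and we prove it by comparison with the nearest boundary point, in the manner of Bony and Brezis \cite{Bony,Brezis}. The comparison of ratios, and the choice of the multiplier as their supremum, come from the Krein--\v{S}mul'jan theorem \cite{Krein}, a non-strict relative of Finsler's theorem \cite{Finsler}. A related computation with two points of the null cone appears in \cite{Zerbo}. These facts are not claimed as new. What is offered here is the direct reduction of the criterion to them, with proofs of a few lines each.

The paper is organized as follows. Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} derives the required properties of the controller. The boundary test is proved in Section \ref{sec:ellipsoid} and the criterion in Section \ref{sec:main}. Section \ref{sec:examples} contains two examples.

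{\itshape Notation:}
$P\succ0$ ($P\preceq0$): the matrix $P$ is symmetric and positive definite (negative semidefinite);
$\|x\|_P=\sqrt{x^\top Px}$ for $P\succ0$;
$I_n$: the identity matrix of order $n$;
$C^1$: continuously differentiable.

\section{Problem statement}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+D\omega,\quad t>0,
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$ and constant real matrices $A,B,D$. The disturbance is any measurable function with values in $\R^p$ such that
\begin{equation}\label{eq:dist}
\|\omega(t)\|_Q\le1\quad\text{for almost all } t,
\end{equation}
where $Q\succ0$ is given. The problem is to decide when the unit ball of the homogeneous norm that defines the controller is invariant for the closed loop.

The feedback may be discontinuous at the origin. By a solution we mean a locally absolutely continuous function that satisfies the closed-loop equation for almost all $t$ with $x(t)\ne0$. Our arguments take place near the boundary of the ellipsoid, so they apply equally if only Carath\'eodory or only Filippov solutions are admitted.

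\section{Preliminaries: Homogeneous Norm and Controller}\label{sec:prelim}

\subsection{Monotone dilation and canonical homogeneous norm}

Let $G_\dn,X\in\R^{n\times n}$ satisfy
\begin{equation}\label{eq:mono}
G_\dn X+XG_\dn^\top\succ0,\quad X\succ0.
\end{equation}
Put $P=X^{-1}$ and $\dn(s)=e^{sG_\dn}$. Then $PG_\dn+G_\dn^\top P\succ0$, which expresses the strict monotonicity of the dilation $\dn$ with respect to $\|\cdot\|_P$.

\begin{Definition}\cite{Polyakov} \itshape
The canonical homogeneous norm is given by $\|0\|_{\dn,P}=0$ and, for $x\ne0$, by $\|x\|_{\dn,P}=e^{s_x}$, where $s_x$ solves $\|\dn(-s_x)x\|_P=1$.
\end{Definition}

Its standard properties follow from one computation. There is $c>0$ such that, for all $x\ne0$ and $v=\dn(-s)x$,
\[
\frac{\partial}{\partial s}\ln\|\dn(-s)x\|_P
=-\frac{v^\top(PG_\dn+G_\dn^\top P)v}{2v^\top Pv}\le-c.
\]
Hence $s_x$ exists, is unique, and has the sign of $\ln\|x\|_P$. By the implicit function theorem, $s_x$ is a $C^1$ function of $x\ne0$.

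\subsection{Homogeneous controller}

For $K_0,K\in\R^{m\times n}$ and $\mu\in\R$, let
\begin{equation}\label{eq:u}
u(x)=K_0x+\|x\|_{\dn,P}^{1+\mu}K\dn(-\ln\|x\|_{\dn,P})x
\end{equation}
for $x\ne0$, and $u(0)=0$. We write
\[
A_0=A+BK_0,\qquad Y=KX.
\]
In \cite[Theorem 3.2]{Wang} the parameters are chosen to satisfy \eqref{eq:mono} and some further algebraic equations. We need only \eqref{eq:mono}, so all those controllers are covered.

The feedback \eqref{eq:u} is $C^1$ on $\R^n\setminus\{0\}$. Since $s_x=0$ when $\|x\|_P=1$, it satisfies
\begin{equation}\label{eq:linear}
Ax+Bu(x)=(A_0+BK)x\quad\text{if }\|x\|_P=1.
\end{equation}

\section{Invariance of the Homogeneous Ellipsoid}\label{sec:ellipsoid}

The $\dn$-homogeneous ellipsoid of \cite{Wang} is the set
\[
\varepsilon_\dn(P)=\{x:\|x\|_{\dn,P}\le1\}=\{x:\|x\|_P\le1\}.
\]
The second equality follows from the sign of $s_x$.

\begin{Definition}\itshape
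The ellipsoid $\varepsilon_\dn(P)$ is \textbf{invariant} if no solution starting in it leaves it, whatever the disturbance satisfying \eqref{eq:dist}.
\end{Definition}

\begin{Lemma}\label{lem:boundary}\itshape
Let $F:\R^n\to\R^n$ be $C^1$ on $\R^n\setminus\{0\}$. The following are equivalent:
\begin{enumerate}
\item $\varepsilon_\dn(P)$ is invariant for $\dot x=F(x)+D\omega$;
\item $x^\top P(F(x)+D\omega)\le0$ whenever $\|x\|_P=1$ and $\|\omega\|_Q\le1$.
\end{enumerate}
\end{Lemma}

\textbf{Proof.}
$1)\Rightarrow2)$ Take the local solution starting at $x$ with the constant disturbance $\omega$. The function $\|x(t)\|_P^2$ starts at $1$ and does not exceed $1$. So its right derivative at $t=0$, which is $2x^\top P(F(x)+D\omega)$, is nonpositive.

$2)\Rightarrow1)$ Suppose that a solution leaves the ellipsoid, and put $r(t)=\|x(t)\|_P$. There are $t_0<t_1$ such that $r(t_0)=1$ and $1<r\le2$ on $(t_0,t_1]$. On this interval, the segment from $\pi=x/r$ to $x$ lies in the compact shell $1\le\|\cdot\|_P\le2$. Let $L$ bound the Jacobian of $F$ on the shell, in the operator norm induced by $\|\cdot\|_P$. Applying 2) at $\pi$ gives, almost everywhere,
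\begin{align*}
\dot r=\pi^\top P(F(x)+D\omega)&\le\pi^\top P(F(x)-F(\pi))\\
&\le L\|x-\pi\|_P=L(r-1).
\end{align*}
Thus $e^{-Lt}(r(t)-1)$ is nonincreasing on $[t_0,t_1]$. But it is zero at $t_0$ and positive at $t_1$, a contradiction.
$\blacksquare$

In \cite[Lemma 4.1]{Wang} this test is stated for vector fields that are only continuous. That is not enough: the field of $\dot x=\sqrt{|x^2-1|}$ vanishes at $\pm1$, yet the solution $\cosh t$ leaves $[-1,1]$. The controller \eqref{eq:u} has the extra regularity required above.

\section{LMI Characterization of the Invariant Ellipsoid}\label{sec:main}

\subsection{The criterion and its proof}

\begin{Theorem}\label{thm:main}\itshape
Let $D\ne0$ and $Q\succ0$, let $G_\dn$ and $X$ satisfy \eqref{eq:mono}, and let $K_0,K,\mu$ be arbitrary. The ellipsoid $\varepsilon_\dn(X^{-1})$ is \textbf{invariant} for the closed loop \eqref{eq:plant}, \eqref{eq:dist}, \eqref{eq:u} if and only if, for some $\beta>0$,
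\begin{equation}\label{eq:LMI}
W\!:=\!\begin{bmatrix}
A_0X\!+\!XA_0^\top\!+\!BY\!+\!Y^\top\! B^\top\!+\!\beta X & D\\
D^\top & -\beta Q
\end{bmatrix}\!\preceq0.
\end{equation}
\end{Theorem}

\textbf{Proof.}
For $z=(x,\omega)\in\R^{n+p}$ define the quadratic forms
\begin{align*}
h(z)&=2x^\top P\big((A_0+BK)x+D\omega\big),\\
g(z)&=\|\omega\|_Q^2-\|x\|_P^2.
\end{align*}
The quadratic form of $W$ takes the value $h(z)-\beta g(z)$ at $(Px,\omega)$. So \eqref{eq:LMI} means that $h\le\beta g$ on $\R^{n+p}$. By Lemma \ref{lem:boundary} and \eqref{eq:linear}, invariance means that
\begin{equation}\label{eq:test}
h(z)\le0\quad\text{whenever }\|\omega\|_Q\le\|x\|_P=1.
\end{equation}

\textit{Sufficiency}: At the points in \eqref{eq:test} we have $g\le0$, hence $h\le\beta g\le0$.

\textit{Necessity}: Scaling \eqref{eq:test} shows that $h\le0$ on the cone $g=0$. Take $y,z\in\R^{n+p}$ with $g(y)<0<g(z)$, and put $b=h(z)/g(z)$. The quadratic polynomial $g(y+\tau z)$ has roots $\tau_-<0<\tau_+$. The function
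\[
\tau\mapsto h(y+\tau z)-b\,g(y+\tau z)
\]
is affine, because the coefficient of $\tau^2$ is $h(z)-bg(z)=0$. It is nonpositive at $\tau_-$ and $\tau_+$, hence also at $0$. Thus $h(y)\le bg(y)$, that is,
\begin{equation}\label{eq:ratio}
\frac{h(z)}{g(z)}\le\frac{h(y)}{g(y)}\quad\text{whenever } g(y)<0<g(z).
\end{equation}
Since $g$ takes both signs, it follows that
\begin{equation}\label{eq:beta}
\beta:=\sup_{g(z)>0}\frac{h(z)}{g(z)}
\end{equation}
is finite. The inequality $h\le\beta g$ holds where $g>0$ by \eqref{eq:beta}, where $g<0$ by \eqref{eq:ratio}, and where $g=0$ because $h\le0$ there.

Finally, choose $\omega$ with $D\omega\ne0$ and let $z=(\delta D\omega,\omega)$. For small $\delta>0$, both $g(z)=\|\omega\|_Q^2+O(\delta^2)$ and $h(z)=2\delta\|D\omega\|_P^2+O(\delta^2)$ are positive. Hence $\beta>0$.
$\blacksquare$

\subsection{Comparison with the original theorem}

Theorem \ref{thm:main} contains \cite[Theorem 5.1]{Wang}, with two differences in the way it is written. First, the inequalities \eqref{eq:mono} are listed there next to the LMI. They already belong to the definition of the controller, so we keep them among the hypotheses. Second, the off-diagonal blocks of $W$ are printed there as $PD$ and $D^\top P$. This is a misprint. Formulas (26), (31) and (41) of \cite{Wang} all correspond to \eqref{eq:LMI}, and Section \ref{sec:misprint} shows that the printed version is false.

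The original proof differentiates the homogeneous norm along trajectories and transports the boundary inequality by a joint dilation of $x$ and $\omega$. It then applies Polyak's theorem, reduces two multipliers to one, and excludes $\beta=0$ by a generalized Schur complement. None of these steps occurs above. In particular, neither $n\ge3$ nor a dilation of the disturbance is required. Formula \eqref{eq:beta} also identifies the smallest $\beta$ for which \eqref{eq:LMI} holds.

For invariance, the passage from a linear to a homogeneous controller therefore needs no structural condition on $D$, unlike in \cite[Corollary 5.3]{Wang}.

\begin{Corollary}\itshape
Under \eqref{eq:mono}, and for any $D$, the ellipsoid $\varepsilon_\dn(X^{-1})$ is invariant for \eqref{eq:plant}, \eqref{eq:dist} with the controller \eqref{eq:u} if and only if it is invariant with the linear controller $u=(K_0+K)x$.
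\end{Corollary}

\textbf{Proof.}
By \eqref{eq:linear}, condition 2) of Lemma \ref{lem:boundary} is the same for both controllers.
$\blacksquare$

Attractiveness depends on the vector field outside the ellipsoid. We do not claim that the assumptions of \cite{Wang} can be dropped for that property.

\section{Examples}\label{sec:examples}

\subsection{A system outside the original assumptions}

Take the double integrator with
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
D=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=2.
\]
Let $\mu=-1$, $K_0=0$, $K=\begin{bmatrix}-10&-3\end{bmatrix}$ and
\[
G_\dn=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad
X=\begin{bmatrix}1&-2\\-2&10\end{bmatrix}.
\]
Then \eqref{eq:mono} holds, and $\beta=1$ gives
\[
W=\begin{bmatrix}-3&4&1\\4&-10&1\\1&1&-2\end{bmatrix}.
\]
The leading principal minors of $-W$ are $3$, $14$ and $7$, so the ellipsoid is invariant. Here $n=2$, and joint homogeneity fails as well. It would require $D\dn_\omega(s)=e^{\mu s}\dn(s)D$ for a scalar dilation $\dn_\omega$, but $D$ is not an eigenvector of $G_\dn$.

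\subsection{The off-diagonal block}\label{sec:misprint}

Let $A=K_0=0$, $B=Q=G_\dn=I_3$, $K=-I_3$, $D=X=2I_3$ and $\mu=0$. These data satisfy the hypotheses of \cite[Theorem 5.1]{Wang}. With $PD$ in place of $D$ and $\beta=1$, the matrix in \eqref{eq:LMI} would be
\[
\begin{bmatrix}-2I_3&I_3\\I_3&-I_3\end{bmatrix}\preceq0.
\]
However, the closed loop is $\dot x=-x+2\omega$ and the ellipsoid is the ball of radius $\sqrt2$. For a constant unit disturbance every solution tends to $2\omega$, so the ball is not invariant.

\section{Conclusion}

For a strictly monotone dilation and a nonzero disturbance matrix, the LMI criterion for the homogeneous invariant ellipsoid follows from a scalar differential inequality and from the sign of an affine function on a chord. The proof holds in every dimension. The only properties of the controller that it uses are smoothness away from the origin and linearity on the boundary of the ellipsoid.

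\end{document}
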